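# A Direct Proof of the Generalization–Distortion Tradeoff in Model Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bu, Gao, Zou and Veeravalli, which bounds the population risk of a compressed model in terms of its rate and distortion. The existing proof combines a mutual information generalization bound with the data processing inequality. We instead cut one link of the Markov chain formed by the data, the trained model and the compressed model, and apply $x\le e^x-1$ once. The constants are unchanged, the alphabets are arbitrary, and no theorem of information theory is used. We also show that a premise preceding the original statement cannot be dropped, and we recover the two theorems on linear regression from the same scalar inequality.

## 1 Introduction

Compressing a trained model usually worsens its fit to the training data, but it also limits how much the model can overfit. Bu et al. (2019a) quantify both effects. Let a model $W$ be trained on a dataset $S$ of $n$ samples and then compressed to $\hat W$. For a $\sigma$-sub-Gaussian loss, their Theorem 1 bounds the generalization error of $\hat W$ by

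$$
\sqrt{\frac{2\sigma^2}{n}\min\{I(S;W),\,I(W;\hat W)\}}.
$$

Their main result, Theorem 2, is the resulting tradeoff. At rate $R$, the best expected population risk of $\hat W$ exceeds the expected empirical risk of $W$ by at most $\sqrt{2\sigma^2R/n}+D(R)$, where $D$ is the distortion-rate function.

Neither statement mentions $I(S;\hat W)$, yet the proof passes through it. One theorem bounds the generalization error by this quantity, and a second bounds this quantity by the information in each link. In this paper we remove the intermediate quantity, so that one estimate replaces two.

### 1.1 Contributions

We prove both results from the definitions. The proof consists of one identity between measures, (2), and one exponential moment bound, (3). It uses no variational formula, data processing inequality, chain rule or coding theorem. It also shows that the generalization error is well defined.

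The exponential moment calculation is known. Our contribution is to carry it out on all three variables, against a reference measure that makes data processing unnecessary. Since the original argument is short once its lemmas are granted, the saving lies in the complete proof. Remark 1 identifies the step that disappears.

### 1.2 Related Works

The mutual information bound is due to Russo and Zou (2015) and Xu and Raginsky (2017), who derive it from the Donsker–Varadhan formula. Xu and Raginsky already combine it with data processing for quantized or perturbed weights. Hafez-Kolahi et al. (2020) develop processing into a general technique. The same two steps appear recently in Khribch and Chérief-Abdellatif (2026), for sub-Gaussian vectors.

The closest work is Hellström and Durisi (2020, Theorem 1 and Corollary 1), who credit Catoni (2007) for the approach. They prove the two-variable bound by a change of measure and Jensen's inequality, assuming mutual absolute continuity. Tran (2026, Appendix D.3.1) gives this derivation without that assumption. These are the simplest proofs of the two-variable bound that we know. We take from Hellström and Durisi the form of the exponent and the choice of $\lambda$. Their bound, applied to $(S,\hat W)$, still needs data processing to reach the rate $I(W;\hat W)$.

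Other elementary approaches (Chu and Raginsky, 2023; Liu et al., 2026) recover the two-variable bound with worse constants. The freedom to choose any reference measure under which a statistic has mean at most one is familiar from the theory of e-values (Grünwald et al., 2019).

## 2 Preliminaries

**Notation:** Logarithms are natural and rates are in nats. All spaces are arbitrary measurable spaces, and all functions are measurable. A random variable $X$ is $\sigma$-sub-Gaussian if $\mathbb E[e^{u(X-\mathbb EX)}]\le e^{\sigma^2u^2/2}$ for every real $u$. We take $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$.

### 2.1 Generalization Error

Let $S=(Z_1,\dots,Z_n)$ have i.i.d. entries with law $\mu$, and let $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ be a loss. The population and empirical risks are

$$
L_\mu(w)\triangleq\mathbb E_{Z\sim\mu}[\ell(w,Z)],\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).
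$$

A learning algorithm is a Markov kernel $P_{W|S}$. A compression algorithm is a Markov kernel $P_{\hat W|W}$ with outputs in $\hat{\mathcal W}\subseteq\mathcal W$. The chain $S\to W\to\hat W$ then has law

$$
P(ds,dw,d\hat w)=P_{S,W}(ds,dw)\,P_{\hat W|W}(d\hat w|w).\tag{1}
$$

Expectations without a subscript are taken under $P$. The generalization error of the compressed model is

$$
\mathrm{gen}(\mu,P_{\hat W|S})\triangleq\mathbb E[G],\qquad G\triangleq L_\mu(\hat W)-L_S(\hat W).
$$

### 2.2 Mutual Information

If $P_{U,V}$ has a density $r$ with respect to $P_U\otimes P_V$, then $I(U;V)\triangleq\mathbb E[\ln r(U,V)]$. Otherwise $I(U;V)\triangleq\infty$. Finite information thus means that $r$ exists and $\ln r(U,V)$ is integrable. The *rate* of a compression algorithm is $I(W;\hat W)$.

## 3 Either Link Controls Generalization

In this section, we prove the generalization bound. Suppose that $\ell(\hat w,Z)$ is $\sigma$-sub-Gaussian under $\mu$ for every $\hat w\in\hat{\mathcal W}$.

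### 3.1 Cutting a Link

Choose either link, $(S,W)$ or $(W,\hat W)$. Let $I$ be its mutual information, which we may assume finite, and let $r$ be its density. Cut the chain at that link by setting, respectively,

$$
Q\triangleq P_S\otimes P_{W,\hat W}\qquad\text{or}\qquad Q\triangleq P_{S,W}\otimes P_{\hat W}.
$$

In both cases $S$ and $\hat W$ are independent under $Q$, and

$$
dP=r\,dQ.\tag{2}
$$

To see this, substitute $P_{S,W}=r\,(P_S\otimes P_W)$ or $P_{\hat W|W}=r\,P_{\hat W}$ in (1). (The latter identity holds almost surely for each measurable set. This gives (2) on rectangles, which suffices.)

### 3.2 Generalization Error Bound

Put $v\triangleq\sigma^2/n$. For real $\lambda$, let $F\triangleq\lambda G-v\lambda^2/2-\ln r$. Then

$$
\mathbb E[e^F]\overset{(a)}{=}e^{-v\lambda^2/2}\,\mathbb E_Q\big[e^{\lambda G}\mathbf 1\{r>0\}\big]\overset{(b)}{\le}1.\tag{3}
$$

Step (a) is (2). For (b), drop the indicator and fix $\hat W$. Under $Q$ the samples remain i.i.d. with law $\mu$, so the expectation is a product of $n$ factors, each at most $e^{\sigma^2\lambda^2/(2n^2)}$.

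Now use $F\le e^F-1$. The right side and $\ln r$ are integrable, so the choices $\lambda=\pm1$ show that $G$ is integrable. Taking expectations gives

$$
\lambda\,\mathbb E[G]-\frac{v\lambda^2}{2}\le I.\tag{4}
$$

At $\lambda=\mathbb E[G]/v$, this reads $(\mathbb E[G])^2\le2vI$. As either link could be chosen, we have proved the following theorem.

**Theorem 1** (Bu et al., 2019a, Theorem 1). *If $\ell(\hat w,Z)$ is $\sigma$-sub-Gaussian under $\mu$ for every $\hat w\in\hat{\mathcal W}$, then all learning and compression algorithms satisfy*

$$
|\mathrm{gen}(\mu,P_{\hat W|S})|\le\sqrt{\frac{2\sigma^2}{n}\min\{I(S;W),\,I(W;\hat W)\}}.
$$

**Remark 1.** With the usual proof of data processing written out (Cover and Thomas, 2006, Section 2.8), the earlier argument for the second link is

$$
\frac{(\mathbb E[G])^2}{2v}\le I(S;\hat W)\le I(S,W;\hat W)=I(W;\hat W).
$$

The first inequality alone takes the calculation of Section 3.2, and the equality amounts to (2). The middle inequality takes a further argument, by the chain rule and the nonnegativity of conditional mutual information, or by the conditional Jensen inequality. Our proof omits that step and adds nothing in its place. In particular, it never forms the density of $(S,\hat W)$.

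## 4 Tradeoff between Rate and Distortion

In this section, we deduce the main theorem.

### 4.1 Distortion in Empirical Risk

Following Bu et al. (2019a), let $d_S(w,\hat w)\triangleq L_S(\hat w)-L_S(w)$. As in that paper, expected distortions are taken to be well defined, for which $\mathbb E[L_S(W)]<\infty$ suffices. The least distortions at rate at most $R$ and at rate exactly $R$ are

$$
D(R)\triangleq\inf_{I(W;\hat W)\le R}\mathbb E[d_S(W,\hat W)],\qquad D_=(R)\triangleq\inf_{I(W;\hat W)=R}\mathbb E[d_S(W,\hat W)].
$$

The infima range over compression algorithms and need not be attained. We set $\inf\emptyset=\infty$.

### 4.2 Population Risk Bound

We have $L_\mu(\hat W)-L_S(W)=G+d_S(W,\hat W)$. By Theorem 1, every compression algorithm of rate at most $R$ therefore satisfies

$$
\mathbb E[L_\mu(\hat W)-L_S(W)]\le\sqrt{\frac{2\sigma^2R}{n}}+\mathbb E[d_S(W,\hat W)].
$$

Taking infima proves the tradeoff.

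**Theorem 2** (Bu et al., 2019a, Theorem 2). *Under the assumption of Theorem 1, for $0\le R<\infty$,*

$$
\inf_{I(W;\hat W)\le R}\mathbb E[L_\mu(\hat W)-L_S(W)]\le\sqrt{\frac{2\sigma^2R}{n}}+D(R).
$$

*The same holds with the constraint $I(W;\hat W)=R$ and with $D_=(R)$ in place of $D(R)$. In particular, if $D(R)$ is the least distortion at rate $R$, that is, $D_=(R)=D(R)$, then*

$$
\inf_{I(W;\hat W)=R}\mathbb E[L_\mu(\hat W)-L_S(W)]\le\sqrt{\frac{2\sigma^2R}{n}}+D(R).\tag{5}
$$

**Remark 2.** Inequality (5) is the form printed by Bu et al., who identify $D(R)$ with the least distortion at rate $R$ just before their statement. This premise holds whenever the infimum defining $D(R)$ is attained and $D$ is strictly decreasing on $[0,R]$, since a minimizer must then have rate $R$.

Without the premise, (5) can fail. Take $\mathcal W=\{0,1,2\}$, $\hat{\mathcal W}=\{0,2\}$, $\ell(w,z)=\mathbf 1\{w=2\}$ and $\sigma=1$. Let $W$ be uniform on $\{0,1\}$ and independent of $S$. The rate $R=\ln2$ is attained by $\hat W=2W$. Any algorithm of this rate has a uniform output, because the rate is at most the entropy of $\hat W$. The left side of (5) is thus $1/2$. The constant output $0$ gives $D(R)=0$, so the right side is below $1/2$ for $n\ge6$.

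## 5 Example: Linear Regression

In this section, we recover the remaining two theorems of Bu et al. (2019a). They are not needed for the main result, and their proofs are in the appendices.

Let $Z_i=(X_i,Y_i)$ with $Y_i=X_i^\top w^*+\varepsilon_i$, where $X_i\sim\mathcal N(0,\Sigma_X)$ in $\mathbb R^d$ and $\varepsilon_i\sim\mathcal N(0,\sigma'^2)$ are independent. Assume that $\Sigma_X$ is positive definite and $\sigma'>0$. The loss is $\ell(w,(x,y))=(y-x^\top w)^2$.

### 5.1 Generalization Error

The squared loss is not sub-Gaussian. However, an upper bound on $\mathbb E[G]$ requires (3) only for $\lambda>0$.

**Theorem 3.** *Let $\hat{\mathcal W}$ be compact, and put $s_*\triangleq\sigma'^2+\|\Sigma_X\|\sup_{\hat w\in\hat{\mathcal W}}\|\hat w-w^*\|_2^2$, where $\|\Sigma_X\|$ is the spectral norm. For all learning and compression algorithms,*

$$
\mathrm{gen}(\mu,P_{\hat W|S})\le2s_*\sqrt{\frac{I(W;\hat W)}{n}}.
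$$

### 5.2 Distortion-Rate Function

Let $R(D)$ be the infimum of the rates of algorithms with expected distortion at most $D$.

**Theorem 4.** *Let $W$ be the least squares solution, let $\hat{\mathcal W}=\mathbb R^d$ and $n>d+1$, and put $A\triangleq d\sigma'^2/(n-d-1)$. For $R\ge0$ and $D>0$,*

$$
D(R)\le Ae^{-2R/d},\qquad R(D)\le\frac d2\max\Big\{0,\,\ln\frac AD\Big\}.
$$

**Remark 3.** Bu et al. add these bounds in their Corollary 1, although the two theorems concern different alphabets $\hat{\mathcal W}$. The sum is valid under the constraint $I(W;\hat W)\le R$ if the compact alphabet contains $w^*$. Indeed, by (6) below, the constant output $w^*$ gives

$$
\mathbb E[L_\mu(w^*)-L_S(W)]=\frac{d\sigma'^2}{n}\le Ae^{-2R/d}+2s_*\sqrt{\frac Rn}.
$$

Here we used $1\le e^{-x}+\sqrt x$ at $x=2R/d$, together with $d\le n$ and $\sigma'^2\le s_*$.

## 6 Conclusion

We have derived the tradeoff between generalization error and distortion from a single change of measure. Cutting either link makes the compressed model independent of the data, and the likelihood ratio of the cut is the density of that link. This is why the rate bounds the generalization error directly.

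## A Proof of Theorem 3

The use of a one-sided moment bound follows Bu et al. (2019a,b). For fixed $\hat w\in\hat{\mathcal W}$, the loss has law $s\chi_1^2$, where $s=\sigma'^2+(\hat w-w^*)^\top\Sigma_X(\hat w-w^*)\le s_*$. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,

$$
\ln\mathbb E_{Z\sim\mu}\big[e^{u(s-\ell(\hat w,Z))}\big]=us-\tfrac12\ln(1+2us)\le u^2s_*^2,\qquad u\ge0.
$$

We may assume that $I=I(W;\hat W)$ is finite. Then (3) holds for $\lambda>0$ with $v=2s_*^2/n$. As $G\le s_*$, its mean exists in $[-\infty,\infty)$. If $\mathbb E[G]\le0$, there is nothing to prove. Otherwise (4) applies with $\lambda=\mathbb E[G]/v>0$ and gives $\mathbb E[G]\le\sqrt{2vI}=2s_*\sqrt{I/n}$. ∎

## B Proof of Theorem 4

We use a Gaussian channel of the kind in Bu et al. (2019a), parametrized by its rate. Replacing $w$ by $\Sigma_X^{1/2}(w-w^*)$ and $(X_i,Y_i)$ by $(\Sigma_X^{-1/2}X_i,\varepsilon_i)$ preserves losses and rates. We may therefore assume that $\Sigma_X=I_d$ and $w^*=0$.

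Let $X$ be the $d\times n$ matrix of inputs, and let $H\triangleq XX^\top/n$. Then $W=(XX^\top)^{-1}X\varepsilon$ and $d_S(W,\hat w)=(\hat w-W)^\top H(\hat w-W)$. Moreover,

$$
\mathbb E[H]=I_d,\qquad\mathbb E[W^\top HW]=\frac{d\sigma'^2}{n}\le A,\qquad\mathbb E\|W\|_2^2=\sigma'^2\,\mathbb E\big[\mathrm{Tr}\big((XX^\top)^{-1}\big)\big]=A.\tag{6}
$$

The second identity holds because $X^\top W$ is the projection of $\varepsilon$ onto the $d$-dimensional row space of $X$. For the third, the $j$-th diagonal entry of $(XX^\top)^{-1}$ is the reciprocal of the squared distance from row $j$ to the span of the other rows. This squared distance has law $\chi^2_{n-d+1}$, so its reciprocal has mean $1/(n-d-1)$.

Put $t\triangleq e^{-2R/d}$. With $N\sim\mathcal N(0,I_d)$ independent of $S$, let

$$
\hat W\triangleq(1-t)W+\sqrt{t(1-t)A/d}\;N.
$$

By (6), the expected distortion is at most $t^2A+t(1-t)A=tA$.

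It remains to bound the rate. If $R=0$, the output is constant. Otherwise, let $p(\cdot|w)$ and $p$ be the conditional and marginal densities of $\hat W$, and let $q$ be the density of $\mathcal N(0,\frac{(1-t)A}{d}I_d)$. From $\ln(q/p)\le q/p-1$ we get $\mathbb E[\ln(q(\hat W)/p(\hat W))]\le0$. Since $\mathbb E\|\hat W\|_2^2=(1-t)A$, it follows that

$$
I(W;\hat W)\le\mathbb E\Big[\ln\frac{p(\hat W|W)}{q(\hat W)}\Big]=\frac d2\ln\frac1t-\frac{\mathbb E\|N\|_2^2}{2}+\frac{d\,\mathbb E\|\hat W\|_2^2}{2(1-t)A}=R.
$$

Thus $D(R)\le Ae^{-2R/d}$. At $R=\frac d2\max\{0,\ln(A/D)\}$, the same channel has expected distortion at most $D$, which proves the bound on $R(D)$. ∎
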